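# OPTIMUM KERNELS AND BANDWIDTHS FOR BONA FIDE LINEAR DENSITY ESTIMATORS ON A BOUNDED SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear density estimator is bona fide if it is a probability density for every sample. Schuster's folded estimator is an example, and Ghosh and Huang found its best kernel. We optimize over all bona fide linear estimators on an arbitrary bounded open set in $\mathbb R^d$. For every family of densities that is compact in $C^2$ and contains the linear densities of small slope, $n^{4/(d+4)}$ times the minimax IMSE converges, and we identify the limit as the value of a variational problem. For estimators that are unbiased at the uniform density we give two explicit solutions. First, the least average IMSE at linear densities has a positive constant which is the same for all supports of unit volume. The optimum kernel is then asymptotically unique and is built from the optimal transport of the uniform law to a Student law. Second, on the unit interval we find the exact minimax constant and an optimum bandwidth function for the class $|f'|\le L_1$, $|f''|\le L_2$, when $L_2\le L_1\le1$.

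*Key words and phrases:* Boundary effects, bona fide density estimators, optimal kernels, exact minimax constants, optimal transport.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ which lives on a known bounded open set $\Omega\subset\mathbb R^d$ and need not vanish at its boundary. We translate and rescale so that $\Omega$ has volume one and centroid zero. A *linear estimator* of $f$ has the form

$$f_n(x)=n^{-1}\sum_{j=1}^n k(x,X_j),\qquad x\in\Omega,\tag{1.1}$$

where the square-integrable kernel $k$ may depend on $n$. It is *bona fide* if (integrals in $x$ and $y$ are over $\Omega$, and those in $z$ are over $\mathbb R^d$)

$$k\ge0,\qquad \int k(x,y)\,dx=1.\tag{1.2}$$

Let $\mathcal K_0$ be the class of these kernels. Let $\mathcal K_1$ be the subclass for which also $\int k(x,y)\,dy=1$, that is, for which $f_n$ is unbiased at the uniform density. With $Tf(x)=\int k(x,y)f(y)\,dy$ and $\|\cdot\|$ the norm of $L^2(\Omega)$, the integrated mean square error (IMSE) is

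$$R_n(f,k)=\|Tf-f\|^2+n^{-1}\iint k^2(x,y)f(y)\,dx\,dy-n^{-1}\|Tf\|^2.\tag{1.3}$$

When there is no boundary, the best nonnegative convolution kernel for smooth densities is Epanechnikov's (1969). On an interval, a jump at an endpoint raises the IMSE of a convolution estimator to order $n^{-1/2}$, and van Eeden (1985) found the best kernel in that case. Schuster (1985) folded the estimator at the endpoints, which gives a member of $\mathcal K_1$ for a symmetric kernel of small support. Ghosh and Huang (1992) showed that folding yields the order $n^{-3/4}$ and determined the best kernel for it.

Several methods regain the order $n^{-4/5}$ by giving up (1.1) or (1.2). Boundary kernels and local polynomials take negative values (Jones (1993), Cheng, Fan and Marron (1997)). Beta kernel estimates do not integrate to one (Chen (1999)). The corrections of Jones and Foster (1996) and Glad, Hjort and Ushakov (2003) are nonlinear. For rates on complicated domains without the restriction (1.2), see Bertin, Klutchnikoff and Ouimet (2023) and Bertin and Klutchnikoff (2026). Within $\mathcal K_0$ there are the Bernstein–Durrmeyer estimator (Ciesielski (1988)) and the diffusion estimators of Botev, Grotowski and Kroese (2010) and Colbrook et al. (2020). These papers analyze particular constructions. We know of no determination of the best member of $\mathcal K_0$ or $\mathcal K_1$, or of its IMSE constant, even on an interval.

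The problem differs from the classical one because, for $k\in\mathcal K_1$,

$$\iint k(x,y)|y-x|^2\,dx\,dy=-2\int x\cdot(Tx-x)\,dx .\tag{1.4}$$

Smoothing at scale $b$ therefore forces a bias of order $b^2$ even at *linear* densities, where a symmetric convolution kernel has no interior bias at all. The boundary changes the leading constant of the IMSE.

We determine this constant. Section 2 gives an exact variational formula, for both $\mathcal K_0$ and $\mathcal K_1$, when the family of densities is compact in $C^2$ and contains linear densities (Theorem 2.1). Section 3 solves the variational problem for $\mathcal K_1$ and the average IMSE at linear densities. The answer does not depend on the shape of $\Omega$, which may be rough, nonconvex or disconnected (Theorem 3.1). Section 4 treats a Hölder class on an interval (Theorem 4.1), and Section 5 makes some comparisons. All our lower bounds concern linear estimators only.

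## 2. A variational formula and the main result

Put $h=n^{-1/(d+4)}$, and let $B$ be a closed ball containing $\overline\Omega$ in its interior. Let $\mathcal F$ be a compact subset of $C^2(B)$ whose members are densities on $\Omega$. The densities in a closed ball of $C^{2,\alpha}(B)$ form an example. Let $\Gamma$ be a convex, weakly compact set of priors on $\mathcal F$. We assume that, for some $\gamma>0$, one prior in $\Gamma$ gives positive mass to each of the densities $1\pm\gamma x_j$, $j=1,\dots,d$. Our criterion is

$$r_n(k)=\sup_{\Pi\in\Gamma}\int R_n(f,k)\,\Pi(df).\tag{2.1}$$

This is the maximum IMSE over $\mathcal F$ when $\Gamma$ contains all priors, and an average IMSE when $\Gamma$ is a single prior.

Given $\Pi$, put $\bar f=\int f\,\Pi(df)$, and let $F(x)\in L^2(\Pi)$ be the function $f\mapsto f(x)$. The map $F$ is $C^2$ on $B$. A dot denotes the inner product of $L^2(\Pi)$ as well as that of $\mathbb R^d$. Consider a square-integrable $u:\Omega\to L^2(\Pi)$ and a measurable $\Phi:\Omega\to\mathbb R$. We call $(u,\Phi)$ *admissible for $\mathcal K_1$* if

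$$c(x,y):=\Phi(y)-\Phi(x)-u(x)\cdot[F(y)-F(x)]\ge0\tag{2.2}$$

for all $x,y$ in a set $E$ of full measure. It is *admissible for $\mathcal K_0$* if in addition $\Phi=u\cdot F$. By Lemma 2.1 below, for almost every $x$ the function $c(x,\cdot)$ has an approximate Hessian $H(x)\ge0$ at $x$.

Let $\omega_d$ be the volume of the unit ball. For a number $p\ge0$ and a matrix $H\ge0$, define

$$\tau=\Big[\frac{(d+2)\,p\sqrt{\det H}}{\omega_d}\Big]^{2/(d+2)},\qquad G(p,H)=\frac{d+2}{d+4}\,\tau,\qquad K_{p,H}(z)=\frac{(\tau-z^THz)_+}{2p}.\tag{2.3}$$

The last definition is used only when $p\det H>0$, and $K_{p,H}$ is then an Epanechnikov density. For $i=0,1$, set

$$\Lambda_i=\sup_{\Pi\in\Gamma}\ \sup_{(u,\Phi)\text{ admissible for }\mathcal K_i}\Big\{\int G(\bar f(x),H(x))\,dx-\|u\|^2\Big\}.\tag{2.4}$$

**THEOREM 2.1.** *Under the above assumptions, for $i=0,1$,*

$$\lim_{n\to\infty}n^{4/(d+4)}\inf_{k\in\mathcal K_i}r_n(k)=\Lambda_i<\infty.\tag{2.5}$$

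*Suppose further that (2.4) is attained at some $(\Pi,u,\Phi)$ with $\inf_\Omega\bar f>0$ and $\det H>0$ almost everywhere, and put $K_x=K_{\bar f(x),H(x)}$. Then every sequence $k_n\in\mathcal K_i$ that attains the limit (2.5) satisfies $\|h^{-2}(TF-F)+u\|\to0$ and, with $k_n$ extended by zero,*

$$\int\big[h^dk_n(x,x+hz)-K_x(z)\big]^2dz\to0\quad\text{in measure on }\Omega.\tag{2.6}$$

Some comments may help in reading the theorem. Condition (2.2) says that $u(x)$ is a subgradient at $F(x)$ of a convex function on $L^2(\Pi)$. A bona fide kernel is a Markov kernel, so Jensen's inequality turns each such function into a lower bound on the bias. The theorem asserts that these bounds are sharp. When the second part applies, the optimum shape is Epanechnikov's, and the boundary acts through the bandwidth matrix, which is proportional to $H(x)^{-1/2}$. The local calculation behind (2.6) is familiar from quadratically regularized transport (Garriz-Molina, González-Sanz and Mordant (2024)).

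We need three lemmas. In the first, $U=u\cdot\nabla F$ is vector-valued and $W=u\cdot\nabla^2F$ is matrix-valued.

**LEMMA 2.1.** *If (2.2) holds, then $\Phi\in L^2(\Omega)$. Moreover, for almost every $x$ there is a symmetric matrix $H(x)\ge0$ such that*

$$2c(x,y)\ge(y-x)^TH(x)(y-x)+o(|y-x|^2)\qquad(y\in E,\ y\to x),\tag{2.7}$$

*with equality along a set of density one at $x$, and*

$$\int_{B(x,r)}\big|U(y)-U(x)-[H(x)+W(x)](y-x)\big|\,dy=o(r^{d+1}).\tag{2.8}$$

PROOF. The first assertion follows from $|\Phi(x)-\Phi(y)|\le C(|u(x)|+|u(y)|)$. Let $E_m=\{x\in E:|u(x)|\le m\}$ and

$$\Phi_m(y)=\sup_{x\in E_m}\{\Phi(x)+u(x)\cdot[F(y)-F(x)]\},\qquad y\in B.$$

Then $\Phi_m\le\Phi$ on $E$, with equality on $E_m$. The functions inside the supremum have uniformly bounded gradients and Hessians. Hence $\Phi_m$ is finite and semiconvex, and $U(x)$ is a subgradient of $\Phi_m$ at each $x\in E_m$.

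By Alexandrov's theorem (Villani (2009), Theorem 14.25), at almost every $x$ the function $\Phi_m$ has a second order Taylor expansion, with a Hessian $A$ that is also the derivative of its subdifferential. Take such an $x\in E_m$ which is a density point of $E_m$ and a Lebesgue point of $|u|1_{E\setminus E_m}$, and put $H(x)=A-W(x)$. This gives $H(x)\ge0$ and (2.7), with equality on $E_m$. It also gives

$$U(y)=U(x)+A(y-x)+o(|y-x|)\qquad(y\in E_m).$$

It remains to bound the part of (2.8) outside $E_m$. Taylor's formula applied to $c(y,y')+c(y',y)\ge0$ yields

$$[U(y)-U(y')]\cdot(y'-y)\le C(|u(y)|+|u(y')|)\,|y-y'|^2.$$

Let $y\in E\cap B(x,r)$, and let $e$ be a unit vector in the direction of $U(y)-U(x)$. For all small $r$, uniformly in $y$, there is a point $y'\in E_m\cap B(y+re,r/2)$. Since $|U(y')-U(x)|\le C_xr$, the last inequality gives $|U(y)-U(x)|\le C_x'r(1+|u(y)|)$. The integral of this bound over $B(x,r)\setminus E_m$ is $o(r^{d+1})$. □

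**LEMMA 2.2.** *If $p\det H>0$, $K=K_{p,H}$ and $w\ge0$ is integrable, then*

$$\int(z^THz\,w+p\,w^2)\,dz\ge G(p,H)+\tau\Big(\int w\,dz-1\Big)+p\int(w-K)^2dz,\tag{2.9}$$

*with equality for $w=K$. For all $p\ge0$ and $H\ge0$, there are bounded symmetric densities $w$ of compact support for which the left side is arbitrarily close to $G(p,H)$.*

PROOF. Direct integration gives $\int K=1$, $\int z^THz\,K=\tau d/(d+4)$ and $p\int K^2=2\tau/(d+4)$. Now (2.9) follows from $z^THz-\tau\ge-2pK(z)$. For the last assertion use $w=K_{p+\varepsilon,H+\varepsilon I}$. □

The third lemma completes a kernel that loses a little mass, wherever the loss occurs. Its proof averages histograms, as in Arlot and Genuer (2014), and chooses their cells by Minty's (1962) change of variables.

**LEMMA 2.3.** *Let $k^0\ge0$ be square-integrable. Suppose that $r(y)=1-\int k^0(x,y)\,dx\ge0$ and that $\int r\le\eta$, where $h^{d+4}\le\eta\le1$. Put*

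$$Sf(x)=\int[k^0(x,y)f(y)-k^0(y,x)f(x)]\,dy.$$

*There is a $k\in\mathcal K_0$, belonging to $\mathcal K_1$ if $S1=0$, such that*

$$[h^{-4}R_n(f,k)]^{1/2}\le\Big[h^{-4}\|Sf\|^2+h^d\iint (k^0)^2(x,y)f(y)\,dx\,dy\Big]^{1/2}+CL\,\eta^{d/(2d+8)}.\tag{2.10}$$

*This holds for every density $f$ for which $|f|$, $|\nabla f|$ and the Lipschitz constant of $\nabla f$ are at most $L$ on a convex set containing $\Omega$. The constant $C$ depends only on $d$ and the diameter of $\Omega$.*

PROOF. Let $\nu$ be any probability measure on $[0,1]^d$ and let $m\ge1$. For a finite partition $P$, let $X\sim\nu$, and let $X'$ be an independent draw from $\nu$ conditioned on the cell of $X$. Put

$$\zeta_P(x)=E\big[(X'-x,\ |X'-x|^2)\mid X=x\big].$$

We claim that for each unit vector $(v,s)\in L^2(\nu;\mathbb R^d\times\mathbb R)$ there is a $P$ with at most $5m^d$ cells such that

$$\langle(v,s),\zeta_P\rangle\le48d\,m^{-2}.\tag{2.11}$$

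Let $w=|(v,s)|$, $A_0=\{w\le1\}$ and $A_j=\{2^{j-1}<w\le2^j\}$ for $j\ge1$. Then $\sum_j4^j\nu(A_j)\le5$. For $2^j\le m^2$, divide $[-1/4,5/4]^d$ into $\lfloor m2^{-j/2}\rfloor^d$ equal cubes. Partition $A_j$ according to the cube that contains $Z=x-2^{-j-2}v(x)$. Let all the remaining $A_j$ form one cell. There are at most $5m^d$ cells in all.

Write $\Delta$ for the difference between the values at $X'$ and at $X$. By exchangeability, the contribution of $A_j$ to (2.11) is

$$E\,1_{A_j}\big[-\tfrac12\Delta v\cdot\Delta X+s(X)|\Delta X|^2\big]\le2^jE\,1_{A_j}|\Delta Z|^2\le9d\,m^{-2}4^j\nu(A_j).$$

On the last cell $w>m^2/2$ and $|\zeta_P|\le3d/2$, so that cell contributes at most $3d\,m^{-2}$. This proves (2.11).

Apply (2.11) in the direction of the point of least norm in the closed convex hull of these $\zeta_P$. It follows that some finite convex combination of them has norm at most $50d\,m^{-2}$. Let $\tilde k$ be the same combination of the histogram kernels $\sum_{Q\in P}1_Q(x)1_Q(y)/\nu(Q)$, with null cells omitted. It is a symmetric Markov kernel with respect to $\nu$. Convexity and Taylor's formula show that it and its operator $\tilde T$ satisfy

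$$\iint\tilde k^2\,d\nu\,d\nu\le5m^d,\qquad\|\tilde Tf-f\|_{L^2(\nu)}\le CLm^{-2}.$$

By scaling, the same holds for any $\nu$ on $\Omega$.

If $\int r=0$, take $k=k^0$. Otherwise take $\nu(dx)=r(x)\,dx/\int r$, $m=\eta^{1/(d+4)}/h$, and

$$k=k^0+k^1,\qquad k^1(x,y)=r(x)r(y)\tilde k(x,y)\Big/\!\int r .$$

Both marginals of $k^1$ equal $r$, so $k$ lies in the required class and $Tf-f=Sf+r(\tilde Tf-f)$. Since $r\le1$,

$$h^{-4}\|r(\tilde Tf-f)\|^2\le C^2L^2\eta^{d/(d+4)},\qquad h^d\iint(k^1)^2\le5\eta^{d/(d+4)}.$$

Now (1.3) and the triangle inequality give (2.10). □

PROOF OF THEOREM 2.1. *Step 1: the lower bound.* Let $k_n\in\mathcal K_i$, and consider any subsequence along which $h^{-4}r_n(k_n)$ is bounded. The assumption on $\Gamma$ gives $\|T1-1\|+\|Tx-x\|\to0$, and hence

$$\iint k_n|y-x|^2=\int|x|^2(1+T1)-2\int x\cdot Tx\to0 .$$

Along a further subsequence, for almost every $x$ and every $\delta>0$,

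$$\int_{|y-x|<\delta}k_n(x,y)\,dy\to1.\tag{2.12}$$

Fix $\Pi\in\Gamma$ and an admissible pair. Since $\int T\Phi=\int\Phi$,

$$\iint k_nc=-\int u\cdot(TF-F)+\int(u\cdot F-\Phi)(T1-1).$$

The last integral vanishes for both $i=0$ and $i=1$. Put $w_n(z)=h^dk_n(x,x+hz)$ and

$$G_n(x)=\int\big[2h^{-2}c(x,x+hz)\,w_n+\bar f(x+hz)\,w_n^2\big]dz\ge0.$$

The last term of (1.3) contributes $O(1/n)=o(h^4)$ to the average IMSE. Therefore

$$h^{-4}\int R_n(f,k_n)\,\Pi(df)=\|h^{-2}(TF-F)+u\|^2+\int G_n-\|u\|^2+o(1).\tag{2.13}$$

Write $G(x)=G(\bar f(x),H(x))$, and consider an $x$ with $G(x)>0$. Given $\varepsilon>0$, choose $\delta$ so that, for $y\in E\cap B(x,\delta)$,

$$2c(x,y)\ge(1-\varepsilon)(y-x)^TH(x)(y-x),\qquad \bar f(y)\ge(1-\varepsilon)\bar f(x).$$

Split $w_n=w_n'+w_n''$ according as $|hz|<\delta$ or not. By (2.9) and (2.12),

$$G_n(x)\ge(1-\varepsilon)\Big[G(x)+\bar f(x)\int(w_n'-K_x)^2\Big]+\inf_\Omega\bar f\int(w_n'')^2-o(1).\tag{2.14}$$

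Thus $\liminf G_n\ge G$ almost everywhere. Fatou's lemma and (2.13) show that the lower limit in (2.5) is at least $\Lambda_i$.

*Step 2: a family of kernels.* Fix $\eta\in(0,1/2)$. A *design* consists of the following objects:

- finitely many $\chi_j\in C_c^\infty(\Omega)$ with disjoint supports, $0\le\chi_j\le1$ and $\sum_j\int\chi_j^2\ge1-\eta$;
- bounded symmetric densities $K_j$ of compact support, with covariance matrices $\Sigma_j$;
- a bounded function $J\ge0$ on $\Omega^2$, which for $i=1$ must satisfy $\int J(x,y)\,dy=\int J(y,x)\,dy$.

To a design we attach

$$\mathcal Af=\tfrac12\sum_j\operatorname{div}(\chi_j^2\Sigma_j\nabla f)+\int[J(\cdot,y)f(y)-J(y,\cdot)f]\,dy,\qquad V=\sum_j\chi_j^2\int K_j^2,$$

and, for small $h$, the kernel

$$k^0(x,y)=(1-h^2\sup J)\sum_j\chi_j(x)\chi_j(y)\,h^{-d}K_j\Big(\frac{y-x}h\Big)+h^2J(x,y).$$

In the notation of Lemma 2.3, $r\ge0$ and $\int r\le\eta+o(1)$, and $S1=0$ when $i=1$. By Taylor's formula, uniformly on $\mathcal F$,

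$$Sf=h^2\mathcal Af+o(h^2),\qquad h^d\iint(k^0)^2f\le\int Vf+o(1).$$

These properties persist under finite convex combinations. Let $\mathcal C$ be the convex hull of the pairs $(\mathcal A,V)$. Lemma 2.3 gives

$$\limsup_n\,[h^{-4}\inf_k r_n(k)]^{1/2}\le\lambda^{1/2}+C\eta^{d/(2d+8)},\tag{2.15}$$

where $C$ does not depend on $\eta$ and

$$\lambda=\inf_{\mathcal C}\max_{\Pi\in\Gamma}\Big\{\|\mathcal AF\|^2+\int V\bar f\Big\}=\max_{\Pi\in\Gamma}\inf_{\mathcal C}\Big\{\|\mathcal AF\|^2+\int V\bar f\Big\}.$$

The interchange is Fan's (1953) minimax theorem: the expression is convex on $\mathcal C$, and it is affine and continuous on the compact convex set $\Gamma$. In particular $\Lambda_i<\infty$ by Step 1, so $G$ is integrable for every admissible pair. It now suffices to prove that $\lambda\le\Lambda_i$.

*Step 3: an admissible pair.* Fix a maximizing $\Pi$. The functional $\|\beta\|^2+t$ attains its minimum $\lambda$, at $(-u,t_0)$ say, on the closure of the convex set of pairs $(\beta,t)=(\mathcal AF,\int V\bar f)$. The first order condition for this minimum is

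$$\lambda\le-2\int u\cdot\mathcal AF+\int V\bar f-\|u\|^2\qquad\text{for every design.}\tag{2.16}$$

Since $J$ can be multiplied by any positive number, every permitted $J$ satisfies

$$\iint J(x,y)\,[u(x)-u(y)]\cdot F(y)\,dx\,dy\le0.$$

Let $E$ be the set of Lebesgue points of $u$. If $i=0$, take for $J$ the indicator of a product of two shrinking balls. This gives $[u(y)-u(x)]\cdot F(y)\ge0$ on $E^2$, which is (2.2) with $\Phi=u\cdot F$.

If $i=1$, sum such indicators, with equal radii, around a cycle $x_0,\dots,x_l,x_{l+1}=x_0$ in $E$. This gives

$$\sum_{j=0}^lu(x_j)\cdot[F(x_{j+1})-F(x_j)]\le0.$$

Following Rockafellar (1966), fix $x_0$ and let $\Phi(y)$ be the supremum of the same sum over all chains in $E$ from $x_0$ to $x_{l+1}=y$. On $E$ this function is lower semicontinuous, is finite by the cycle inequality, and satisfies (2.2). In both cases $(u,\Phi)$ is admissible.

*Step 4: a good design.* Fix $\varepsilon>0$. Choose $\chi_0$ smooth and compactly supported in the unit ball, with $0\le\chi_0\le1$ and $\int\chi_0^2\ge(1-\eta/2)\omega_d$. Let $x$ be a Lebesgue point of $W$ and $G$ at which (2.8) holds. By Lemma 2.2 there is a density $K$, with covariance $\Sigma$, such that

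$$\operatorname{tr}(\Sigma H(x))+\bar f(x)\int K^2\le G(x)+\varepsilon .$$

For $\chi=\chi_0((\cdot-x)/r)$, (2.8) and an integration by parts give

$$-\int u\cdot\operatorname{div}(\chi^2\Sigma\nabla F)=-\int\big[\nabla(\chi^2)\cdot\Sigma U+\chi^2\operatorname{tr}(\Sigma W)\big]=\operatorname{tr}(\Sigma H(x))\int\chi^2+o(r^d).$$

Hence, for all small $r$, the pair $(\chi,K)$ contributes at most $\int_{B(x,r)}(G+2\varepsilon)$ to the first two terms on the right of (2.16).

By Vitali's covering theorem, finitely many disjoint balls of this kind have total volume at least $1-\eta/2$. With $J=0$ they form a design, and (2.16) yields

$$\lambda\le\int G+2\varepsilon-\|u\|^2\le\Lambda_i+2\varepsilon.$$

Letting $\varepsilon\to0$, and then $\eta\to0$ in (2.15), proves (2.5).

*Step 5: uniqueness.* Apply Step 1 to the maximizer in (2.4) and to any subsequence of an optimum sequence. Then (2.13) forces $\|h^{-2}(TF-F)+u\|\to0$ and $\int G_n\to\int G$. Since $G_n\ge0$ and $\liminf G_n\ge G$, we have $G_n\to G$ in $L^1$, and so almost everywhere along a further subsequence. Letting $\varepsilon\to0$ in (2.14) gives (2.6). □

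## 3. A constant that does not depend on the shape of the support

Let $D=\sup_\Omega|x|$ and $0<\gamma\le1/D$. Let $\bar R_n(k)$ be the average of $R_n(f,k)$ over the $2d$ densities $1\pm\gamma x_j$. This criterion isolates the effect of the boundary. It is also a lower bound for the maximum IMSE over any family that contains these densities.

Let $\rho(y)\propto(1+|y|^2)^{-(d+2)}$ be the density on $\mathbb R^d$ of a rescaled Student law with $d+4$ degrees of freedom. By Brenier (1991) and McCann ((1997), Theorem 4.4), there is a convex function $\phi_0$ whose gradient carries the uniform law on $\Omega$ to $\rho$, and

$$\rho(\nabla\phi_0)\det\nabla^2\phi_0=1\quad\text{almost everywhere on }\Omega.\tag{3.1}$$

Hessians of convex functions are taken in Alexandrov's sense. Define

$$C_d=\frac{d+4}{d}\left[\frac{d^2(d+1)^{d+1}\pi^d}{2\,(d+2)^{d/2-1}(d+4)^{d+2}\,d!\,\omega_d^3}\right]^{2/(d+4)},\qquad\Lambda=C_d\,\gamma^{2d/(d+4)}.\tag{3.2}$$

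Thus $C_1=.8197$, $C_2=\frac32(6\pi)^{-1/3}=.5636$ and $C_3=.4038$.

**THEOREM 3.1.** *For every bounded open set $\Omega$ of unit volume,*

$$\lim_{n\to\infty}n^{4/(d+4)}\inf_{k\in\mathcal K_1}\bar R_n(k)=\Lambda.\tag{3.3}$$

*Every sequence in $\mathcal K_1$ that attains this limit satisfies (2.6) with*

$$K_x(z)=\frac12\left[\frac{d+2}{d+1}\,\Lambda\,\big(1+|\nabla\phi_0(x)|^2\big)-\gamma\Big\{\frac{(d+2)\Lambda}{d(d+4)}\Big\}^{1/2}z^T\nabla^2\phi_0(x)\,z\right]_+.\tag{3.4}$$

*If $\Omega=-\Omega$, then (3.3) also holds for the maximum IMSE over the densities $1+\theta\cdot x$ with $|\theta|\le\gamma$. For general $\Omega$, replacing the average by this maximum, or $\mathcal K_1$ by $\mathcal K_0$, or both, changes the limit by a factor between $(1+\gamma D)^{-1}$ and $1+\gamma D$.*

The functional that appears in the proof is the affine area of the graph of a convex function (see Trudinger and Wang (2005)). The Student law enters because it maximizes a Rényi entropy for a given second moment (Lutwak, Yang and Zhang (2007)). The use of Brenier's map to obtain a sharp inequality is in the spirit of Cordero-Erausquin, Nazaret and Villani (2004).

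PROOF. For the uniform prior on the $2d$ densities, $\bar f=1$ and $F(x)=\mathbf 1+\gamma d^{-1/2}\iota x$, where $\iota$ is an isometry of $\mathbb R^d$ into the orthogonal complement of $\mathbf 1$. Only the component of $u$ in the range of $\iota$ affects (2.2). That condition says that $\Phi$ agrees almost everywhere with a convex function $\phi$ on $\mathbb R^d$, finite on $\Omega$, and that this component is $d^{1/2}\gamma^{-1}\iota\nabla\phi$. Hence

$$\Lambda_1=\sup_\phi\Big\{G(1,I)\,\mathcal S(\phi)-d\gamma^{-2}\|\nabla\phi\|^2\Big\},\qquad\mathcal S(\phi)=\int(\det\nabla^2\phi)^{1/(d+2)}.\tag{3.5}$$

Put $M=\int(1+|z|^2)^{-(d+1)}dz=\pi^d/(d!\,\omega_d)$. The gradient of $\phi$ is one-to-one on the set where $\nabla^2\phi$ exists and is nonsingular. So the area formula gives, for $t>0$,

$$\int(1+|\nabla\phi|^2/t^2)^{-(d+1)}\det\nabla^2\phi\le t^dM.$$

By Hölder's inequality,

$$\mathcal S(\phi)^{d+2}\le t^dM\,\big(1+\|\nabla\phi\|^2/t^2\big)^{d+1}.\tag{3.6}$$

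By (3.1), both steps are equalities for $\phi=t\phi_0$. Choosing $t=\|\nabla\phi\|/\|\nabla\phi_0\|$ shows that the supremum in (3.5) may be restricted to multiples of $\phi_0$. Moreover $\|\nabla\phi_0\|^2=d/(d+2)$, the second moment of $\rho$. Therefore

$$\Lambda_1=\max_{t>0}\left\{G(1,I)\Big[t^dM\Big(\frac{2(d+1)}{d+2}\Big)^{d+1}\Big]^{1/(d+2)}-\frac{d^2t^2}{(d+2)\gamma^2}\right\}=\Lambda,$$

and $\Omega$ has disappeared from the problem.

At the maximum, $\|u\|^2=d\Lambda/(d+4)$. This gives $t^2=(d+2)\Lambda\gamma^2/\{d(d+4)\}$, and it shows that the function $\tau$ of (2.3) integrates to $2\Lambda$. By (3.1), $\tau$ is proportional to $1+|\nabla\phi_0|^2$. Now (3.3) and (3.4) follow from Theorem 2.1.

That theorem also shows that, along an optimum sequence, $h^{-2}(Tx-x)$ converges in $L^2$ to a multiple of $\nabla\phi_0$. The second moment matrix of $\nabla\phi_0$ is a multiple of the identity. Hence the maximum squared bias over $|\theta|\le\gamma$ is asymptotically equal to the average squared bias in $\bar R_n$. The variance term increases by a factor of at most $1+\gamma D$.

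If $\Omega=-\Omega$, replace $k$ by $\frac12[k(x,y)+k(-x,-y)]$. The sequence remains optimum by convexity, and $\iint k^2f$ is now the same for all linear densities $f$. This proves the assertions about the maximum in $\mathcal K_1$.

Finally, let $\phi=t\phi_0$ and $\psi=x\cdot\nabla\phi-\phi$, and add a constant to $\phi$ so that $\int\psi=0$. Convexity gives $\psi(x)-\psi(y)\le x\cdot[\nabla\phi(x)-\nabla\phi(y)]$, whence $\|\psi\|\le D\|\nabla\phi\|$. The pair

$$u=d^{1/2}\gamma^{-1}\iota\nabla\phi-\psi\mathbf 1,\qquad\Phi=\phi$$

is admissible for $\mathcal K_0$. Optimizing over $t$ gives

$$\Lambda_0\ge(1+\gamma^2D^2/d)^{-d/(d+4)}\Lambda\ge(1+\gamma D)^{-1}\Lambda .$$

All four limits exist by Theorem 2.1, and they lie between $\Lambda_0$ and the limit for the maximum in $\mathcal K_1$. □

## 4. The minimax bandwidth on an interval

Let $\Omega=(-\frac12,\frac12)$. Let $\mathcal F(L_1,L_2)$ consist of the densities for which $|f'|\le L_1$ and $f'$ has Lipschitz constant at most $L_2$. For $L_2>0$ this class is not compact in $C^2$, so the upper bound needs a separate argument.

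Put $\kappa=3/\sqrt{250}$, and let $a$ be the positive solution of

$$L_1^2a''=L_2^2a-\tfrac14\kappa\,a^{-3/2},\qquad a(\pm\tfrac12)=0.\tag{4.1}$$

It is unique because the right side increases with $a$. To construct it, put $P(s)=L_2^2s^2+\kappa s^{-1/2}$ and solve

$$L_1^2(a')^2=P(a)-P(a_0),\qquad a(0)=a_0,\qquad L_1\int_0^{a_0}[P(s)-P(a_0)]^{-1/2}ds=\tfrac12.\tag{4.2}$$

A suitable $a_0$ exists because the integral is continuous and runs from $0$ to $\infty$ as $a_0$ crosses the interval on which $P'<0$. The solution is smooth, even and concave. At distance $\delta$ from an endpoint, $a\asymp\delta^{4/5}$ and $|a'|\asymp\delta^{-1/5}$. Define

$$V=\kappa\,a^{-1/2},\qquad\bar V=\int V,\qquad\Lambda(L_1,L_2)=\tfrac54\bar V.$$

**THEOREM 4.1.** *Let $0<L_1\le1$ and $L_2\ge0$. The lower and upper limits of*

$$n^{4/5}\inf_{k\in\mathcal K_1}\ \sup_{f\in\mathcal F(L_1,L_2)}R_n(f,k)$$

*lie between $\Lambda(L_1,L_2)$ and $(1+2L_1/5)\Lambda(L_1,L_2)$. If $L_2\le L_1$, the limit exists and equals $\Lambda(L_1,L_2)$. It is then attained by the kernels (4.4), completed by Lemma 2.3, when the cutoff $\chi$ tends to one sufficiently slowly. These kernels have Epanechnikov's shape, with local half-width $[10a(x)]^{1/2}n^{-1/5}$.*

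PROOF. Multiplying (4.1) by $a$ and integrating gives

$$L_1^2\int(a')^2+L_2^2\int a^2=\bar V/4.\tag{4.3}$$

*Lower bound.* Fix $\varepsilon\in(0,1)$ and put $l_1=(1-\varepsilon)L_1$. Choose a smooth function $g$ of mean zero and period $1/m$, with $|g''|\le L_2$, such that the mean square $l_2^2$ of $g''$ is at least $(1-\varepsilon)^2L_2^2$. Take the integer $m$ so large that $|g'|\le\varepsilon L_1$. Let $\Pi$ be the law of

$$f(x)=1+\sigma l_1x+g(x+\Theta),$$

where $\sigma$ is a random sign and $\Theta$ is independent of it and uniform on $[0,1]$. These densities, together with $1\pm L_1x$, form a subset of $\mathcal F(L_1,L_2)$ that is compact in $C^2$, and $\bar f=1$.

Take $u(x)=-\sigma l_1a'(x)-a(x)g''(x+\Theta)$ and $\Phi=-l_1^2a$. An integration by parts in $\Theta$ gives

$$c(x,y)=l_1^2[a(x)+a'(x)(y-x)-a(y)]+\tfrac12a(x)\,E[g'(y+\Theta)-g'(x+\Theta)]^2\ge0.$$

The pair is thus admissible, and

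$$H=-l_1^2a''+l_2^2a\ge\tfrac14(1-\varepsilon)^2\kappa a^{-3/2}.$$

Since $G(1,\frac14\kappa a^{-3/2})=\frac32V$, and $\|u\|^2\le\bar V/4$ by (4.3), Theorem 2.1 gives the lower bound $\frac54\bar V$ as $\varepsilon\to0$.

*Upper bound.* Let $K(z)=\frac34(1-z^2)_+$, $b=(10a)^{1/2}$ and $\ell(x)=\int_0^xdt/b(t)$. Let $\chi\in C_c^\infty(\Omega)$ take values in $[0,1]$, equal one except within $\delta$ of the endpoints, and satisfy $|\chi'|\le C/\delta$. Put $\tilde a=\chi^2a$ and

$$k^0(x,y)=(1-Ah^2)\,\frac{\chi(x)\chi(y)}{h\sqrt{b(x)b(y)}}\,K\Big(\frac{\ell(y)-\ell(x)}h\Big).\tag{4.4}$$

This kernel is symmetric. Substituting $\ell(y)=\ell(x)+hz$ and expanding in $h$, we obtain, uniformly in $x$,

$$\int k^0dy=(1-Ah^2)[\chi^2+O(h^2)],\quad\int k^0(y-x)\,dy=h^2\tilde a'+o(h^2),\quad\int k^0(y-x)^2dy=2h^2\tilde a+o(h^2).$$

For a large constant $A$, Lemma 2.3 therefore applies with $\eta=3\delta$.

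Let $f_h\in\mathcal F(L_1,L_2)$ be any sequence. Along a subsequence $f_h\to f$ in $C^1$, with $f$ in the same class. Taylor's formula gives

$$h^{-2}Sf_h=\tilde a'f_h'+q_h,\qquad|q_h|\le L_2\tilde a+o(1).$$

For smooth $\xi$, symmetry gives

$$h^{-2}\int\xi\,Sf_h=-\frac1{2h^2}\iint k^0\,[\xi(y)-\xi(x)][f_h(y)-f_h(x)]\to-\int\tilde a\,\xi'f'.$$

Hence $q_h\to\tilde af''$ weakly in $L^2$, and

$$\limsup h^{-4}\|Sf_h\|^2\le\int\big[(\tilde a'f')^2+2\tilde a\tilde a'f'f''+L_2^2\tilde a^2\big].$$

Also $h\iint(k^0)^2f_h\to\int\chi^4Vf$, because $\int K^2/b=V$.

As $\delta\to0$, $\tilde a\to a$ in $H^1$. Integrate by parts, using $aa'\to0$ at the endpoints, and put $p=-aa''\ge0$. Then $L_1^2p=V/4-L_2^2a^2$, and the upper limit in the theorem is at most

$$\sup_f\int\big[p(f')^2+L_2^2a^2+Vf\big]=\tfrac54\bar V+\sup_f\int\big[V(f-1)-p\{L_1^2-(f')^2\}\big].\tag{4.5}$$

Since $f\le1+L_1/2$, this is at most $(1+2L_1/5)\frac54\bar V$.

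*The case $L_2\le L_1$.* We show that the last supremum in (4.5) is nonpositive. Write $V_0=V(0)=\min V$. By (4.1), $-a''$ increases with $|x|$. So $a\ge a_0(1-4x^2)$, and consequently $\int a^2\ge a_0^2/2$. Integrating the first equation in (4.2) and using (4.3), we find

$$\tfrac34\bar V=V_0+L_2^2\Big(a_0^2-2\int a^2\Big)\le V_0.$$

Since $\int(a')^2\ge4a_0^2$, (4.3) also gives $L_2^2a_0^2\le\bar V/16\le V_0/12$. Therefore $L_1^2p\ge V_0/6$ everywhere.

Let $Y(x)=\int_0^x(\bar V-V)$. On $[0,\frac12]$ this function is concave and vanishes at both ends, so

$$0\le Y\le(\bar V-V_0)/2\le V_0/6\le L_1p.$$

For $0<x<\frac12$ put $s=f'(x)$ and $t=f'(-x)$. Then $|s|,|t|\le L_1$ and $|s-t|\le L_1$. Considering equal and opposite signs separately, one checks that $L_1|s-t|\le2L_1^2-s^2-t^2$. An integration by parts now gives

$$\int V(f-1)=\int_0^{1/2}Y\,(s-t)\,dx\le\int_0^{1/2}p\,(2L_1^2-s^2-t^2)\,dx=\int p\{L_1^2-(f')^2\}.\qquad□$$

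We have not determined the exact constant for this class when $L_2>L_1$, or when $\mathcal K_1$ is enlarged to $\mathcal K_0$.

## 5. Relative efficiency on an interval

For $L_2=0$ the solution of (4.1) is

$$a=a_0\cos^4\vartheta,\qquad x=\pi^{-1}\big(\vartheta+\tfrac23\sin2\vartheta+\tfrac1{12}\sin4\vartheta\big),\qquad a_0=\Big(\frac{4\kappa}{9\pi^2L_1^2}\Big)^{2/5},$$

for $|\vartheta|<\pi/2$. This agrees with (3.4), where $\phi_0'=\tan\vartheta$. For every $L_2$, the bandwidth of Theorem 4.1 shrinks like the $2/5$ power of the distance to the boundary. The beta and Bernstein kernels use the power $1/2$.

Epanechnikov's constant for a density without boundary effects is $\frac54[(9/125)^2\int(f'')^2]^{1/5}$. The constant $C_1\gamma^{2/5}$ is this expression with $\int(f'')^2$ replaced by $64\pi^2\gamma^2/27$. For estimators in $\mathcal K_1$, a slope $\gamma$ is thus as costly as a constant second derivative of about $4.84\gamma$. In particular, when $L_2\le L_1\le1$, the minimax constant in Theorem 4.1 is more than $1.87$ times the largest value of Epanechnikov's constant over the same class.

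Table 1 compares three estimators at the densities $1\pm\gamma x$. The Bernstein–Durrmeyer operator of degree $m$ has the Legendre polynomials as eigenfunctions, with eigenvalues $\prod_{l=1}^j(m-l+1)/(m+l+1)$ (Derriennic (1981)). Its IMSE at these densities is therefore asymptotic to $\gamma^2/(3m^2)+(\pi m/8)^{1/2}/n$, which we minimize over $m$. The last row follows from the order $n^{-3/4}$ in Theorem 2.1 of Ghosh and Huang (1992).

Table 1. Efficiency in $\mathcal K_1$ at linear densities.

| Estimator | $\lim n^{4/5}\gamma^{-2/5}\bar R_n$ | Efficiency |
|---|---|---|
| Optimum of Theorem 3.1 | $\frac54(192\pi^2/15625)^{1/5}=.8197$ | $1$ |
| Bernstein–Durrmeyer, best degree | $\frac54(\pi^2/48)^{1/5}=.9110$ | $(96/125)^{2/5}=.8998$ |
| Folded, best kernel and bandwidth | $\infty$ | $0$ |
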